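\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cube}{\{0,1\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathsf M}
\newcommand{\ERM}{\mathsf{ERM}}
\newcommand{\Hard}{\mathsf{Hard}}
\newcommand{\Soft}{\mathsf{Soft}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Two Thresholds for Oracle-Efficient\\ Realizable Transductive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A transductive learner sees $T$ instances in advance, and their labels agree with one of $N$ hypotheses. Given only a weighted empirical risk minimization (ERM) oracle, random playout makes $O(\sqrt{T\log N})$ mistakes, the rate it also attains without realizability. Wu showed that polynomially many queries cannot improve this rate when $\log N$ is a power of $T$. \emph{For which class sizes does realizability help?}
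We find two thresholds. With polynomially many queries, the optimal mistake bound is $T^{o(1)}$ for $\log N=o(\log^2T)$ and at least $T^{1/2-o(1)}$ for $\log N=\omega(\log^2T)$. Realizability still saves an unbounded factor until $\log N=(\log T)^{4-o(1)}$, and it saves only a constant factor once $\log N=\Omega(\log^4T)$.
Both thresholds follow from nearly matching bounds on the tradeoff between queries and mistakes. The main technical contribution is a recursive learner that improves on random playout by a small factor at each of its levels, without multiplying the number of queries across levels.
\end{abstract}

\section{Introduction}

In transductive online learning, the instances are announced first and their binary labels are then predicted one at a time \citep{bkm}. A hypothesis class is thus a set $\HH\subseteq\cube^T$ of label vectors. The labels are \emph{realizable} if they form a vector $h^\star\in\HH$. If $|\HH|\le N$, halving makes at most $\log N$ mistakes \citep{littlestone}, but it has to count consistent hypotheses.

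A learner that can only optimize over $\HH$ has had two general methods available. It can list the class with $O(TN)$ queries and then halve. Or it can use random playout \citep{cs}, which needs $O(T)$ queries and makes $O(\sqrt{T\log N})$ mistakes. The second guarantee is an agnostic regret bound and makes no use of realizability.

\citet{wu} proved that random playout is optimal among polynomial-query learners when $\log N=\lfloor T^\beta\rfloor$. For $\log N=\Theta(\log^2T)$ he obtained the lower bound $2^{\Omega(\log T/\log\log T)}$. He asked for the true rate at that size, and for the tradeoff between queries and mistakes. Both problems are parts of one question: \emph{when does realizability help an oracle-efficient learner, and by how much?}

\paragraph{The ERM oracle.}
A query $w\in\mathbb R^T$ is answered by $\ERM_\HH(w)$, the lexicographically first maximizer of $\ip wh$ over $\HH$. The learner has no other access to the class. Our upper bounds hold for every tie-breaking rule.

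\paragraph{The main result.}
Let $\MM(T,N,Q)$ be the minimax expected number of mistakes of a randomized learner that makes at most $Q$ queries on every execution. The worst case is over $|\HH|\le N$ and $h^\star\in\HH$. We write $\log$ for $\log_2$, and set
\[
 k=\frac{\log N}{\log Q},\qquad b=\frac{k}{\log T}.
\]

\begin{theorem}[Queries versus mistakes]\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that the following holds for $\MM=\MM(T,N,Q)$ whenever $T\ge C_0$, $Q\ge T^{C_0}$ and $Q^{C_0}\le N\le2^{\sqrt T}$.
\begin{enumerate}[label=(\alph*)]
\item If $b\le1$, then
\[
 (2/b)^{c_0k}\ \le\ \frac{\MM}{\log N}\ \le\ (2/b)^{C_0k}.
\]
\item If $b\ge1$, then
\[
 c_0\,T^{-C_0/\sqrt b}\ \le\ \frac{\MM}{\sqrt{T\log N}}\ \le\ C_0\,T^{-c_0/\sqrt{b\log^3(2b)}}.
\]
\end{enumerate}
\end{theorem}

For $Q=T^C$ we have $b=\log N/(C\log^2T)$. Since $\MM$ is nondecreasing in $N$, the theorem gives the following.

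\begin{corollary}[Polynomially many queries]\label{cor:poly}
Fix $C\ge C_0$, and let $Q=T^C$, $2\le N\le2^{\sqrt T}$ and $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\log N=o(\log^2T)$, then $\MM=T^{o(1)}$.
\item If $\log N=\Theta(\log^2T)$, then $T^{\Omega(1)}\le\MM\le T^{1/2-\Omega(1)}$.
\item If $\log N=\omega(\log^2T)$, then $\MM=T^{-o(1)}\sqrt{T\log N}$.
\item If $\log N=o\bigl(\log^4T/(\log\log T)^3\bigr)$, then $\MM=o(\sqrt{T\log N})$.
\item If $\log N=\Omega(\log^4T)$, then $\MM=\Theta(\sqrt{T\log N})$.
\end{enumerate}
\end{corollary}

The size singled out by Wu is therefore exactly the first threshold, and neither of the bounds known there was tight. For $\log N=\log^2T$, part (a) gives $\MM=T^{\Theta((\log C)/C)}$. Items (iv) and (v) locate the class size at which realizability stops helping, up to a factor $(\log\log T)^3$ in $\log N$.

\paragraph{How the proof works.}
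Both learners measure the unseen part of the class by a sum $\sum_he^{\psi(h)}$ with $\psi$ affine. They cannot compute this sum, but they can add random affine functions to $\psi$ that keep its expectation fixed. They can also maximize $\psi$. A hypothesis with a large value of $\psi$ then belongs to a subproblem with few hypotheses.

The first learner maintains a short list of centers near the hypotheses it wants to eliminate. At each distance scale it recursively eliminates the competitors with large $\psi$. Perturbed nearest-neighbor queries then find closer centers. The cost is roughly the number of ways to spread $k$ units of entropy over $\log T$ scales, which gives (a).

That recursion loses a constant factor per unit of entropy, so it is useless when $k\gg\log T$. The second learner instead tracks the Gaussian width of the version space, which random playout lowers by a constant per mistake. Consider a window of future rounds. If biasing the noise toward the true labels lowers the width noticeably, that decrease is an extra gain. If it does not, the oracle can find a vector close to the true labels, and this vector lets us amplify the noise during the window. Either way the width falls faster by a factor $1+\delta$. We nest about $\log T/\log(1/\delta)$ levels of windows, at a total price of $e^{O(\delta^3k)}$. Optimizing $\delta$ gives (b).

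The lower bounds use Wu's composition method with a new hiding lemma. When a set is embedded on a random $\pi$-fraction of the coordinates, the entropy needed to conceal it falls by the factor $\pi$, with no constant loss.

\paragraph{Related work.}
\citet{wu} also proved a lower bound $T^{1/2-\eta}$ for $\log N=O((\log T)^{p(\eta)})$, where his exponent $p(\eta)$ grows without bound as $\eta\to0$. Corollary~\ref{cor:poly} shows that the correct exponent is $2$. Section~\ref{sec:related} gives further comparisons and the sources of our tools.

\paragraph{Organization.}
Sections~\ref{sec:model} and~\ref{sec:share} set up the common tools. Sections~\ref{sec:scales} and~\ref{sec:playout} prove the two upper bounds. Sections~\ref{sec:hiding} and~\ref{sec:recursion} prove the lower bounds.

\section{Model and conventions}\label{sec:model}

\paragraph{Protocol.}
The pair $(\HH,h^\star)$ is fixed before the interaction, and the learner knows $T,N,Q$. Let $V_t$ be the set of hypotheses that agree with $h^\star$ on the first $t$ coordinates. From time $t$ on, one query maximizes any affine function over $V_t$: add large weights on the revealed coordinates. The next bit can be prescribed in the same way.

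\paragraph{Gaussian shifts.}
The letters $g,z$ denote standard Gaussian vectors unless stated otherwise. The Hamming distance $d(h,c)=\|h-c\|_2^2$ is affine in $h\in\cube^T$. A subscript on $d$ or $\ip\cdot\cdot$ restricts it to a set of coordinates. For $c,x\in\cube^T$,
\begin{equation}\label{eq:center}
 -\eta\,d(h,c)+\ip{2\eta(x-c)}h=-\eta\,d(h,x)+\text{a term independent of }h.
\end{equation}
For every vector $v$ and measurable set $A$, Cauchy--Schwarz gives
\begin{equation}\label{eq:shift}
 \PP(g+v\in A)^2\le e^{\|v\|_2^2}\,\PP(g\in A).
\end{equation}
Together these let a query centered at a known $c$ imitate a query centered at a nearby unknown $x$.

\paragraph{Budgets.}
Both learners have an integer parameter $P\ge T^3$ and use at most $P^{C_1}$ queries, for an absolute constant $C_1$. We take
\[
 P=\lfloor Q^{1/C_1}\rfloor,\qquad p=\ln P,\qquad \kappa_0=\lfloor\ln N/p\rfloor+1=\Theta(k).
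\]
An affine function $\psi$ has \emph{budget} $\kappa$ if $\sum_{h\in\HH}e^{\psi(h)}<P^\kappa$. In that case $\psi<\kappa p$ on $\HH$. The zero function has budget $\kappa_0$. We create new functions using the identity
\begin{equation}\label{eq:bet}
 \EE\exp\bigl(\theta\ip g{h-c}-\theta^2d(h,c)/2\bigr)=1.
\end{equation}

\paragraph{Failure events.}
We analyze the learners assuming that none of the following \emph{failures} occurs.
\begin{enumerate}[label=(F\arabic*)]
\item A sample of $P^\nu$ independent draws misses a set of probability at least $P^{1-\nu}$ that was determined before the draws.
\item An average of $P^7$ independent samples differs from its mean by more than $P^{-2}/2$. We only average $[0,1]$-valued variables and $\sqrt T$-Lipschitz functions of $g$.
\item A function passed to a subroutine violates its stated budget.
\end{enumerate}
Each event of type (F1) or (F2) has conditional probability at most $e^{-P}$, and the analysis uses at most $2^TP^{O(1)}$ of them. Their total probability is at most $1/P$. For each learner we will check that the first failure is of type (F3) with probability at most $1/P$. Failures therefore add at most one expected mistake. The query bounds hold whether or not they occur.

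\section{Sharing a subroutine among many clients}\label{sec:share}

A \emph{job} is a condition on a future time $t$. Its truth is determined by $t$, $\HH$ and $h^\star$, and it can be tested at time $t$ with one query. A \emph{routine} receives a list of jobs and takes over prediction. Unless the sequence ends first, it returns at a time when all its jobs are satisfied.

Each of our jobs generates $P^{O(1)}$ jobs at the next level of recursion. Passing all of them down would make the query count exponential in the depth. We avoid this with the reweighting method of \citet{clarkson}.

Consider a sequence of at most $P$ \emph{stages}. At the start of each stage, every \emph{client} draws a batch of jobs, possibly depending on the past. The learner selects some clients and calls a routine on the union of their batches. The stage ends when the routine returns. A client, selected or not, is \emph{served} if its whole batch is satisfied at that time.

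\begin{lemma}[Sharing]\label{lem:share}
Suppose there are at most $P^a$ clients, where $a$ is an integer. The learner can select at most $P^3$ clients per stage, independently of the current batches given the past, so that every client is served in all but at most $a$ stages.
\end{lemma}

\begin{proof}
Give each client initial weight one. In each stage, draw $P^3$ clients independently in proportion to their weights. Afterwards, multiply the weight of every unserved client by $P$.

For each possible return time $t$, let $Z_t$ be the set of clients with a job that is unsatisfied at $t$. These sets are determined before the selection. At the actual return time, $Z_t$ contains no selected client, so by (F1) it has at most a $P^{-2}$ fraction of the weight. The total weight thus stays below $P^a(1+1/P)^P<P^{a+1}$. No client is multiplied $a+1$ times.
\end{proof}

The same use of (F1), once for each return time, gives a fact that we use repeatedly. If a served client's batch contains $P^\nu$ independent jobs from one distribution, then a fresh job from that distribution is satisfied with probability at least $1-P^{1-\nu}$.

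\section{Eliminating hypotheses scale by scale}\label{sec:scales}

We define two routines, for integers $\kappa,\ell\ge0$. Each receives at most $P^5$ pairs $(\psi,c)$, where $\psi$ has budget $\kappa$ and $c\in\cube^T$. Write $V$ for the current version space. On return, the following holds for every input pair.
\begin{itemize}
\item $\Hard(\kappa,\ell)$: no $x\in V$ has both $\psi(x)\ge0$ and $d(x,c)\le2^\ell$.
\item $\Soft(\kappa,\ell)$: $\max_{h\in V}\bigl[\psi(h)-p\,2^{-\ell}d(h,c)\bigr]<0$.
\end{itemize}
The second condition can be tested with one query, so the inputs of $\Soft$ are jobs.

The routine $\Soft(\kappa,\ell)$ calls $\Hard(\kappa-i,\ell+i)$ on the pairs $(\psi-ip,c)$, for $0\le i<\kappa$. To see that this suffices, suppose $\psi(h)\ge p\,2^{-\ell}d(h,c)$ and put $i=\lfloor2^{-\ell}d(h,c)\rfloor$. Then $\psi(h)\ge ip$, so $i<\kappa$, and $d(h,c)\le2^{\ell+i}$. Hence call $i$ eliminates $h$. For $\kappa=0$ no call is needed, which ends the recursion.

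\subsection{Halving the radius}

We now define $\Hard(\kappa,\ell)$ for $\kappa\ge1$. Call a hypothesis \emph{marked} for an input pair if the routine must eliminate it. Each pair keeps a list of at most $P^{18}$ \emph{centers}, initially $\{c\}$. We process the radii $r=2^j$ for $j=\ell,\dots,0$. Before radius $r$ is processed, every surviving marked hypothesis is within $r$ of a center. The three steps below improve this to $r/2$. Their stages all call $\Soft(\kappa-1,j+1)$ through Lemma~\ref{lem:share}, with batches of at most $P^2$ jobs. Put $\theta=\sqrt{p/r}$ and $K=1409$.

\emph{Step 1: Remove strong competitors.}
Each center $c$ of each input pair is a client, so there are at most $P^{23}$ clients. Run $24$ stages. In each, the client draws $P^2$ independent jobs
\[
 \bigl(h\mapsto\psi(h)+\theta\ip g{h-c}-\theta^2d(h,c)/2-10p,\ \ c\bigr).
\]
By \eqref{eq:bet} and Markov's inequality, each violates budget $\kappa-1$ with probability at most $P^{-9}$. Every client is served at least once, and $V$ only shrinks. Afterwards, therefore, a fresh $g$ satisfies
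\begin{equation}\label{eq:cleared}
 \max_{h\in V}\bigl[\psi(h)+\theta\ip g{h-c}-\theta^2d(h,c)\bigr]<10p
\end{equation}
with probability at least $1-1/P$.

\emph{Step 2: Find close candidates.}
For each center $c$, maximize
\begin{equation}\label{eq:decode}
 \psi(h)+\theta\ip zh-K\theta^2d(h,c)
\end{equation}
over $V$ for $P^{4K^2+2}$ independent draws of $z$. The answers are the \emph{candidates} of the input pair.

Let $x\in V$ be marked, and take a center with $d(x,c)\le r$. With probability at least $1/4$, a fresh $g$ satisfies both \eqref{eq:cleared} and $\ip g{x-c}\ge0$. The triangle inequality then gives
\[
 \psi(h)+\theta\ip g{h-x}-\theta^2d(h,x)<11p\qquad(h\in V).
\]
The maximum of $\psi(h)+\theta\ip g{h-x}-K\theta^2d(h,x)$ is at least $\psi(x)\ge0$. Every maximizer therefore has $d(h,x)\le11r/(K-1)=r/128$. By \eqref{eq:center}, these are the maximizers of \eqref{eq:decode} for $z=g+2K\theta(x-c)$. By \eqref{eq:shift}, an unshifted query lands within $r/128$ of $x$ with probability at least $P^{-4K^2}/16$. So by (F1), every surviving marked $x$ has a candidate within $r/128$.

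\emph{Step 3: Shorten the list.}
Now each input pair is a client. Run $4K^2+26$ stages. Suppose the client has $n\ge1$ candidates at the start of a stage. While some candidate has at least $nP^{-17}$ remaining candidates within distance $r/4$, declare it a new center and remove those candidates. If more than $n/P$ remain, draw $P^2$ of them uniformly and independently. For each drawn $c'$, submit the job
\begin{equation}\label{eq:prune}
 \bigl(h\mapsto\psi(h)+2p-128p\,d(h,c')/r,\ \ c'\bigr).
\end{equation}
At the end of the stage, discard every candidate $c'$ for which \eqref{eq:prune} is satisfied.

For fixed $h$, the remaining candidates within $r/8$ of $h$ are all within $r/4$ of any one of them. They thus form at most a $P^{-16}$ fraction. It follows that $\EE e^{-128p\,d(h,c')/r}\le2P^{-16}$, so \eqref{eq:prune} violates budget $\kappa-1$ with probability at most $2P^{-13}\le P^{-9}$.

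There are at most $P^{4K^2+20}$ candidates initially. Each stage in which the client is served divides their number by at least $P$, and it is served in all but five stages. So no candidate is left at the end. If a marked $x$ survives and $d(x,c')\le r/128$, then $x$ violates job \eqref{eq:prune}. Thus $c'$ was removed by a new center, and this center is within $r/4+r/128\le r/2$ of $x$. Each stage creates at most $P^{17}$ new centers. These replace the old list, and the invariant holds at radius $r/2$.

After radius $1$, every surviving marked hypothesis is itself a center. Run halving on the union of the center lists until none of them is consistent, and return. This last step makes $O(p)$ mistakes.

\subsection{Counting the calls}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(a)]
Let $\tau(\kappa,\ell)$ count the calls to $\Hard$ generated by $\Hard(\kappa,\ell)$, including itself. With $A=4K^2+50$,
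\[
 \tau(\kappa,\ell)\le1+A\sum_{j=0}^{\ell}\sum_{i=1}^{\kappa-1}\tau(\kappa-i,j+i).
\]
Put $B=16A/b$. We claim that $\tau(\kappa,\ell)\le B^\kappa2^{b\ell}$. Indeed $1-2^{-b}\ge b/2$, so by induction the right side is at most
\[
 1+B^\kappa2^{b\ell}\cdot\frac{2A}b\sum_{i\ge1}(2/B)^i\le1+\tfrac12B^\kappa2^{b\ell}\le B^\kappa2^{b\ell}.
\]
Run $\Hard(\kappa_0,\lceil\log T\rceil)$ on the pair $(0,0)$. The target $h^\star$ is marked and always survives, so this call lasts until the sequence ends. It makes $O(p\tau)$ mistakes, where $\tau\le B^{\kappa_0}2^{k+1}=(2/b)^{O(k)}$.

If this bound on $\tau$ exceeds $T$, the theorem is trivial. Otherwise the execution has $O(T\log T)\le P$ stages and uses $P^{O(1)}$ queries. At most $P^6$ jobs are passed to $\Soft$, so (F3) has probability at most $P^{-3}$.
\end{proof}

\section{Improving on random playout}\label{sec:playout}

\subsection{Width jobs}

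Let $a$ be an absolute integer, fixed in Section~\ref{subsec:routine}, and put $G=a+2$. Let $1/\delta$ be an integer that is large in terms of $a$, and set
\[
 n=\delta^{-3},\qquad\lambda=\frac1{np},\qquad J=\Bigl\lfloor\frac{\log T}{4\log(2n)}\Bigr\rfloor,
\]
\[
 w_{j,\kappa}=2\sqrt{T\ln N}\,\bigl((1+\delta)n\bigr)^{j-J}e^{(\kappa_0-\kappa)/n}.
\]
Our choice of $\delta$ will ensure $n\le T$ and $\kappa_0/n\le\ln T$. For $0\le j\le J$ and $0\le\kappa\le\kappa_0+2nJ$, the bounds $(2n)^J\le T^{1/4}$ and $p\le\ln N\le\sqrt T$ give
\begin{equation}\label{eq:range}
 1/T\le w_{j,\kappa}\le P,\qquad w_{0,0}\ge p.
\end{equation}

For a window $(s,u]$ of rounds, a time $s\le t\le u$, and an affine $f$, define the \emph{width}
\[
 W_t(f,\sigma)=\EE\max_{h\in V_t}\bigl[f(h)+\sigma\ip gh_{(s,u]}\bigr],\qquad W_t(f)=W_t(f,1).
\]
It is nonincreasing in $t$. The noise on $(s,t]$ contributes nothing to it, and in particular $W_u(f,\sigma)=\max_{V_u}f$.

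A \emph{level-$j$ job} issued at time $s$ is a tuple $(\phi,\psi,\kappa,u)$ with $\phi,\psi$ affine and $u>s$. It is \emph{valid} if $\psi$ has budget $\kappa$ and $W_s(\phi)\le0$. It is satisfied at time $t$ if $t\ne u$, or if $t=u$ and
\begin{equation}\label{eq:goal}
 \max_{h\in V_u}\bigl[\phi(h)+w_{j,\kappa}(1+\lambda\psi(h))\bigr]\le0.
\end{equation}
The \emph{deadline} $u$ is a guess of the return time, and we will submit a job for every guess.

\begin{lemma}[Accelerated playout]\label{lem:fast}
For $0\le j\le J$ there is a routine $\mathsf R_j$ that satisfies any list of at most $P^a$ valid level-$j$ jobs with budgets at most $\kappa_0+2n(J-j)$. Its error probabilities sum to $O(n^jw_{0,0})$.
\end{lemma}

Each level thus multiplies the cost by $n$ and the guaranteed decrease by $(1+\delta)n$. The next four subsections prove the lemma by induction. Write $y=h^\star$.

\subsection{The base routine}

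Each job defines a random-playout expert. In round $t\le u$, let $Y_0$ and $Y_1$ be the maxima of $\phi(h)+\ip gh_{(t,u]}$ over the $h\in V_{t-1}$ with $h_t=0$ and $h_t=1$, respectively. An empty maximum is $-\infty$. The expert predicts $1$ with probability $\EE\operatorname{clip}_{[0,1]}(1/2+Y_1-Y_0)$, estimated as in (F2). After its deadline it predicts arbitrarily.

Let $X=Y_{1-y_t}-Y_{y_t}$. The convex function $x\mapsto\EE(x+g_t)_+$ lies above its tangent at zero. Hence
\[
 W_{t-1}(\phi)-W_t(\phi)=\EE(X+g_t)_+\ge\EE\bigl(1/\sqrt{2\pi}+X/2\bigr)_+\ge\tfrac12\EE(1/2+X)_+.
\]
The last expectation bounds the expert's error probability, up to the estimation error. For a valid job, the expert's total loss on $(s,u]$ is therefore at most $1-2\max_{V_u}\phi$.

The routine $\mathsf R_0$ combines these experts by Hedge with multiplier $1/2$. For $E$ experts with losses in $[0,1]$, the cumulative loss of Hedge is at most $2\ln E$ plus twice the loss of any expert \citep[Theorem~2]{fs}. Return as soon as the error probabilities sum to at least $(2a+6)w_{0,0}$. Every expert then has loss at least $3w_{0,0}$. If the return time is $u$, this gives $\max_{V_u}\phi\le-w_{0,0}$. Since
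\[
 w_{0,\kappa}(1+\lambda\psi)\le w_{0,\kappa}e^{\kappa/n}=w_{0,0}\quad\text{on }\HH,
\]
condition \eqref{eq:goal} follows.

\subsection{Finding a center}

Fix a window $(s,u]$. For the rest of the proof, $d$ without a subscript means $d_{(s,u]}$.

\begin{lemma}[A stable width reveals a center]\label{lem:zoom}
Let $\Delta,\rho>0$ and $\varepsilon=2\Delta/\rho$. Given $f$, there is a procedure at time $t$ that uses $O(\log T)$ queries and outputs $c\in\cube^T$. If
\[
 W_t(f)-W_t\bigl(f-\varepsilon\,d(\cdot,y)\bigr)\le\Delta,
\]
then $d(c,y)\le\rho$ with probability at least $(4T)^{-2}e^{-64\Delta^2/\rho}$.
\end{lemma}

\begin{proof}
Start from any $c$. For $i=\lceil\log T\rceil,\dots,0$, put $r=2^i\max\{\rho,1/2\}$ and $\eta=2\Delta/r\le\varepsilon$. Replace $c$ by a maximizer over $V_t$ of $f(h)+\ip zh_{(s,u]}-\eta\,d(h,c)$.

First consider this query centered at $y$ instead of $c$. Its maximizer $h$ satisfies
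\[
 \eta\,\EE d(h,y)\le W_t(f)-W_t\bigl(f-\eta\,d(\cdot,y)\bigr)\le\Delta.
\]
So $d(h,y)\le r$ with probability at least $1/2$. Now suppose $d(c,y)\le2r$, as is true initially. The shift in \eqref{eq:center} has squared norm at most $8\eta^2r=32\Delta^2/r$. By \eqref{eq:shift}, the actual query lands within $r$ of $y$ with probability at least $\frac14e^{-32\Delta^2/r}$. Multiplying over $i$ proves the claim. If $\rho<1/2$, use that distances are integers.
\end{proof}

\subsection{The recursive routine}\label{subsec:routine}

For $j\ge1$, the routine $\mathsf R_j$ runs $n$ stages of Lemma~\ref{lem:share} with subroutine $\mathsf R_{j-1}$. Its input jobs are the clients. We will design batches ensuring that, if the routine returns at time $u$, then
\begin{equation}\label{eq:core}
 \phi(x)\le-w_{j,\kappa-1}\qquad\text{for all }x\in V_u\text{ with }\psi(x)\ge0.
\end{equation}

Each client submits the union of these batches over the shifted pairs $(\psi-ip,\kappa-i)$, for $-n\le i<\kappa$. This gives \eqref{eq:goal}. Indeed, let $x\in V_u$. Validity gives $\phi(x)\le0$, so we may assume $1+\lambda\psi(x)>0$. Then $i=\lfloor\psi(x)/p\rfloor$ lies in $[-n,\kappa)$, and \eqref{eq:core} for this shift gives
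\[
 -\phi(x)\ge w_{j,\kappa-i-1}=w_{j,\kappa}e^{(i+1)/n}\ge w_{j,\kappa}(1+\lambda\psi(x)).
\]

Fix one shifted pair, and call it $(\psi,\kappa)$ again. Put
\[
 w=w_{j-1,\kappa+G},\quad\Delta=10\delta nw,\quad\theta=\frac{10\delta}{\lambda nw},\quad
 \rho=\frac{\delta}{\lambda\theta^2}=\frac{\Delta^2}{10^4p},\quad\varepsilon=\frac{2\Delta}\rho.
\]
For $0\le m\le n$ and $c\in\cube^T$, define
\begin{gather*}
 f_m=\phi+m\sqrt{1-\delta}\,w(1+\lambda\psi),\qquad
 \sigma_m=(1+10\delta/n)^m,\qquad A_m=w\sum_{i=0}^{m-1}\sigma_i,\\
 F_{m,c}=\phi+A_m\bigl(1+\lambda\psi-\lambda\theta^2d(\cdot,c)/2\bigr).
\end{gather*}

\paragraph{The batch.}
Consider a stage that starts at time $t<u$. For every $m$, run Lemma~\ref{lem:zoom} on $f_m$ independently $P^\nu$ times, where $\nu=10^6$. Add all outputs to a pool of centers, which is kept across stages. By (F1), if the hypothesis of the lemma holds for some $m$, the pool from now on contains a center within $\rho$ of $y$.

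For every deadline $t'\in(t,u]$, every $m<n$, and every $c$ in the pool, draw $P^\nu$ independent pairs $(\phi',\psi')$ of each of the following types.
\begin{itemize}
\item \emph{Bias type}, for each $\eta\in\{0,\varepsilon\}$: take $\psi'=\psi$ and
\[
 \sqrt{1-\delta}\,\phi'(h)=f_m(h)-\eta\,d(h,c)+\sqrt\delta\,\ip zh_{(t,t']}+\ip zh_{(t',u]}.
\]
\item \emph{Amplitude type}: take
\[
 \phi'(h)=\frac{F_{m,c}(h)}{\sigma_m}+\ip zh_{(t',u]},\qquad
 \psi'(h)=\psi(h)+\theta\ip z{h-c}_{(t',u]}-\frac{\theta^2}2d(h,c).
\]
\end{itemize}
Let $\omega(\phi')=\EE_g\max_{V_t}[\phi'(h)+\ip gh_{(t,t']}]$. Using (F2), compute $\widehat\omega$ with $0\le\widehat\omega-\omega(\phi')\le P^{-2}$. Submit the job $(\phi'-\widehat\omega,\psi',\kappa+G,t')$.

A client's batch, over all shifts, has at most $P^{2\nu+6}$ jobs. So $a=2\nu+9$ accommodates the $P^3$ selected clients. Budgets grow by at most $n+G\le2n$ per level. By \eqref{eq:bet}, each $\psi'$ violates its budget with probability at most $P^{-G}$. The whole execution has at most $2n^J\le P$ stages and passes down at most $P^{a+1}$ jobs. Thus (F3) has probability at most $1/P$, and the query count is $P^{O(1)}$.

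\begin{lemma}[Progress in one stage]\label{lem:step}
Suppose the client is served in a stage $(t,t']$ with $t'\le u$. For every $m<n$ and every $c$ in the pool,
\begin{align}
 W_{t'}(f_{m+1})&\le W_t(f_m)+\delta w,\label{eq:plain}\\
 W_{t'}(F_{m+1,c},\sigma_{m+1})&\le W_t(F_{m,c},\sigma_m)+\delta w.\label{eq:amp}
\end{align}
If also $d(c,y)\le\rho$ and $d_{(t,t']}(c,y)\le\delta\rho$, then
\begin{equation}\label{eq:bias}
 W_{t'}\bigl(f_{m+1}-\varepsilon\,d(\cdot,y)\bigr)\le W_t\bigl(f_m-\varepsilon\,d(\cdot,y)\bigr)+\delta w.
\end{equation}
\end{lemma}

\begin{proof}
For either type of job, put
\[
 \Gamma(z)=\max_{V_{t'}}\bigl[\phi'+w(1+\lambda\psi')\bigr]-\omega(\phi').
\]
Every sampled $z$ has $\Gamma(z)\le P^{-2}$, so $\PP(\Gamma(z)>P^{-2})\le P^{1-\nu}$ by (F1). By \eqref{eq:shift}, this probability stays below $P^{-6}$ if $z$ is shifted by a vector of squared norm at most $32\cdot10^4p$. We allow such a shift only for the bias type.

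Since $\max_{V_{t'}}\phi'\le\omega(\phi')$, we always have
\[
 \Gamma(z)\le w\bigl(1+\lambda\max_\HH\psi'\bigr)\le w\Bigl(\sum_{h\in\HH}e^{\psi'(h)}\Bigr)^\lambda.
\]
By Jensen's inequality and \eqref{eq:bet}, the second moment of the last expression is at most $w^2e^{2\kappa/n}\le w_{j-1,0}^2\le P^2$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:mean}
 \EE\,\Gamma(z)\le2P^{-2}\le\delta w/2.
\end{equation}

For the amplitude type, multiply \eqref{eq:mean} by $\sigma_m\le2$. We have $\sigma_m(1+w\lambda\theta)=\sigma_{m+1}$ and $A_m+\sigma_mw=A_{m+1}$, and $\ip zc$ has mean zero. This gives \eqref{eq:amp}.

For the bias type, multiply \eqref{eq:mean} by $\sqrt{1-\delta}$. In $\omega(\phi')$, the noise on $(t,t']$ becomes $\sqrt\delta\,z+\sqrt{1-\delta}\,g$, which is standard Gaussian. Taking $\eta=0$ gives \eqref{eq:plain}. For $\eta=\varepsilon$, shift $z$ by $2\varepsilon(y-c)/\sqrt\delta$ on $(t,t']$ and by $2\varepsilon(y-c)$ on $(t',u]$. The shift has squared norm at most $8\varepsilon^2\rho=32\cdot10^4p$. By \eqref{eq:center}, it replaces $d(h,c)$ by $d(h,y)$ on $V_t$, up to a constant that cancels in $\Gamma$. This gives \eqref{eq:bias}.
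\end{proof}

\subsection{The two ways to gain}

\begin{proof}[Proof of \eqref{eq:core}, completing Lemma~\ref{lem:fast}]
Let the stage boundaries be $s=t_0<\dots<t_n=u$. Let $m_i$ count the stages among the first $i$ in which the client is served, so that $m_n\ge n-a$. Let $i$ be the first index with
\begin{equation}\label{eq:switch}
 W_{t_i}(f_{m_i})-W_{t_i}\bigl(f_{m_i}-\varepsilon\,d(\cdot,y)\bigr)\le\Delta.
\end{equation}
It exists because the left side vanishes at index $n$. In every stage after $t_i$, the pool contains one fixed center $c$ with $d(c,y)\le\rho$. Fix $x\in V_u$ with $\psi(x)\ge0$. In stages where Lemma~\ref{lem:step} is not applied below, we use only that widths do not increase.

\emph{Case 1: $i=0$.}
Start from $W_s(F_{0,c},\sigma_0)=W_s(\phi)\le0$, and apply \eqref{eq:amp} whenever the client is served. This gives $F_{m_n,c}(x)\le\delta nw$. Since $x$ agrees with $y$ on the window, $\lambda\theta^2d(x,c)\le\delta$. For small $\delta$,
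\[
 A_{m_n}\ge w\Bigl(m_n+\frac{10\delta}n\binom{m_n}2\Bigr)\ge(1+4\delta)nw.
\]
Therefore
\[
 -\phi(x)\ge(1+4\delta)(1-\delta/2)nw-\delta nw\ge(1+2\delta)nw.
\]

\emph{Case 2: $i\ge1$.}
By \eqref{eq:plain}, $W_{t_{i-1}}(f_{m_{i-1}})\le(i-1)\delta w$. Since \eqref{eq:switch} fails at $i-1$,
\[
 W_{t_i}\bigl(f_{m_{i-1}}-\varepsilon\,d(\cdot,y)\bigr)\le(i-1)\delta w-\Delta.
\]
Fewer than $1/\delta$ stages contain more than $\delta\rho$ disagreements between $c$ and $y$. Apply \eqref{eq:bias} in every other stage after $t_i$ in which the client is served. We obtain $f_m(x)\le\delta nw-\Delta$ for some
\[
 m\ge n-a-1-1/\delta\ge(1-\delta)n.
\]
Therefore
\[
 -\phi(x)\ge(1-2\delta)nw+10\delta nw-\delta nw\ge(1+2\delta)nw.
\]

Finally, $w_{j,\kappa-1}=(1+\delta)e^{(G+1)\delta^3}nw\le(1+2\delta)nw$ for small $\delta$. So \eqref{eq:core} holds in both cases.
\end{proof}

\subsection{Choosing the gain per level}

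\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
Call $\mathsf R_J$ at time zero on the jobs $(-\sqrt{2T\ln N},\,0,\,\kappa_0,\,u)$ for $1\le u\le T$. They are valid because $\EE\max_\HH\ip gh_{(0,u]}\le\sqrt{2T\ln N}$. Since $w_{J,\kappa_0}=2\sqrt{T\ln N}$, none is satisfied at its deadline. The routine therefore runs until the sequence ends, and
\[
 \MM=O(n^Jw_{0,0})=O\Bigl(\sqrt{T\ln N}\;e^{\delta^3\kappa_0}(1+\delta)^{-J}\Bigr).
\]

If $b>\log^2T$, random playout alone gives the claimed bound. Otherwise take $1/\delta=\lceil C_2\sqrt{b\log(2b)}\rceil$, so that $n\le T$. We have $\kappa_0=O(b\log T)$ and $\log(2n)=O(\log C_2\cdot\log(2b))$. For a large enough absolute constant $C_2$, it follows that
\[
 \delta^3\kappa_0\le\frac{\delta\log T}{16\log(2n)}\le\ln T.
\]
Also $J\ln(1+\delta)\ge\delta\log T/(8\log(2n))-1$. Since $\delta/\log(2n)=\Theta\bigl(1/\sqrt{b\log^3(2b)}\bigr)$, the bound follows.
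\end{proof}

\section{A hiding lemma without constant loss}\label{sec:hiding}

The lower bounds use two facts from \citet[Lemmas~4.1 and~5.1]{wu}.
\begin{itemize}
\item For $1\le m\le2^n$, there is a \emph{comparison set} $C_n\subseteq\cube^n$ of size $m$ that meets every strict affine halfspace of uniform measure greater than $2(n+1)^2/m$.
\item Every query can be replaced, without knowledge of the class, by a \emph{generic} query with the same answer. A query is generic if it gives distinct scores to all points of the cube.
\end{itemize}
We may thus assume that all queries are generic. Restricting to some coordinates or changing signs preserves this property.

In this section we write the cube as $\{-1,1\}^n$, with uniform measure $\mu$. For $x\in[-1,1]$, the relative entropy of a sign with mean $x$ from a fair sign is
\[
 I(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
\]
Thus $x^2/2\le I(x)\le\ln2$. The function $\sqrt I$ is convex, being the Euclidean norm of a sequence of nonnegative convex functions.

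\begin{lemma}[Measure of a halfspace]\label{lem:half}
Let $z\in[-1,1]^n$ and $I_z=\sum_tI(z_t)$. For every $w$, the set $A=\{x:\ip wx\ge\ip wz\}$ satisfies
\[
 \sqrt{-\ln\mu(A)}\le\sqrt{I_z}+2\sqrt{\ln(2n)}.
\]
\end{lemma}

\begin{proof}
By symmetry assume $w\ge0$. Replacing $z_t$ by $|z_t|$ only shrinks $A$, so assume $z\ge0$. Let $X$ have independent signs with means $z_t$, and let $Z=\ip w{X-z}$. Then $Z\le R:=\sum_tw_t(1-z_t)$. Jensen's inequality gives
\[
 2\EE Z_+=\EE|Z|\ge\max_tw_t(1-z_t^2)\ge R/n.
\]
Hence $\PP(X\in A)\ge1/(2n)$. This also holds if $R=0$, when $Z=0$.

The density of $X$ with respect to $\mu$ is $\Lambda(x)=\prod_t(1+z_tx_t)$. The variable $\xi_t=\ln(1+z_tX_t)$ is at most $1$ and has mean $I(z_t)$. The inequality $v\ln^2v\le(v-1)^2$ gives $\EE\xi_t^2\le z_t^2\le2I(z_t)$. Using $e^v\le1+v+v^2$ for $v\le1$, we get $\ln\EE\Lambda(X)^s\le(s+2s^2)I_z$ for $0<s\le1$. H\"older's inequality gives $\PP(X\in A)^{1+s}\le\mu(A)^s\,\EE\Lambda(X)^s$. Thus
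\[
 -\ln\mu(A)\le(1+2s)I_z+(2/s)\ln(2n).
\]
Take $s=\min\{1,\sqrt{\ln(2n)/I_z}\}$.
\end{proof}

Wu's \emph{random embedding} $E$ of $\{-1,1\}^r$ into $\{-1,1\}^n$, for $r<n$, is defined as follows. Choose a uniform $r$-subset $S\subseteq[n]$. Write the input on $S$ in order, and write $1$ elsewhere. Then multiply coordinatewise by an independent uniform sign vector.

\begin{lemma}[Hiding]\label{lem:hide}
Let $F\subseteq\{-1,1\}^r$, $\pi=r/n$ and $q\ge\ln(2n)$. Suppose that $m=|C_n|$ satisfies
\begin{equation}\label{eq:hide}
 \sqrt{\ln m}\ge\sqrt{\pi\ln|F|}+10\sqrt q.
\end{equation}
For every fixed generic $w$, the event $\mathcal E$ that $\max_{E(F)}\ip w\cdot>\max_{C_n}\ip w\cdot$ has probability at most $e^{-q}$.
\end{lemma}

\begin{proof}
Write $\PP(\mathcal E)=e^{-K}>0$ and $K'=K+\ln(2n)$. Let $Y$ be the maximizer over $E(F)$. Conditional on $\mathcal E$, let $\pi_t$ be the probability that $t\in S$. Let $u_t$ and $v_t$ be the means of $Y_t$ given in addition $t\in S$ and $t\notin S$. Then
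\[
 z_t:=\EE[Y_t\mid\mathcal E]=\pi_tu_t+(1-\pi_t)v_t.
\]

\emph{Step 1: Bound two relative entropies.}
Our reference law includes each coordinate in $S$ independently with probability $\pi$, and makes $Y$ uniform and independent of $S$. A uniform $r$-subset has density at most $n+1$ under this law. Given $S$, the actual vector $Y_{S^c}$ is uniform, and $Y$ has density at most $|F|$. Conditional on $\mathcal E$, the densities of $(S,Y_{S^c})$ and $(S,Y)$ are therefore at most $e^{K'}$ and $|F|e^{K'}$. Put
\[
 \alpha_t=\operatorname{kl}(\pi_t\|\pi)+(1-\pi_t)I(v_t),\qquad\beta_t=\pi_tI(u_t),
\]
where $\operatorname{kl}$ is binary relative entropy. Relative entropy from a product law is at least the sum over its marginals. Hence
\[
 \sum_t\alpha_t\le K',\qquad\sum_t\beta_t\le\ln|F|+K'.
\]

\emph{Step 2: Bound the entropy of the mean.}
Relative entropy dominates squared Hellinger distance, so $\sqrt{\pi_t}\le\sqrt\pi+\sqrt{\alpha_t}$. By convexity of $\sqrt I$, and since $\beta_t\le1$,
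\[
 \sqrt{I(z_t)}\le\sqrt{\pi_t\beta_t}+\sqrt{\alpha_t}\le\sqrt{\pi\beta_t}+2\sqrt{\alpha_t}.
\]
Minkowski's inequality gives $\sqrt{I_z}\le\sqrt{\pi\ln|F|}+3\sqrt{K'}$.

\emph{Step 3: Use the comparison set.}
By the definition of $\mathcal E$, we have $\ip wz>\max_{C_n}\ip w\cdot$. The set $A$ of Lemma~\ref{lem:half} thus lies in a strict halfspace that misses $C_n$. So $\mu(A)\le2(n+1)^2/m\le(2n)^3/m$, and
\[
 \sqrt{\ln m}\le\sqrt{I_z}+4\sqrt{\ln(2n)}\le\sqrt{\pi\ln|F|}+3\sqrt K+7\sqrt q.
\]
Comparing with \eqref{eq:hide} gives $K\ge q$.
\end{proof}

\section{Recursive amplification}\label{sec:recursion}

\subsection{Two operations}

A \emph{covered problem} is a distribution of realizable pairs $(\HH,h^\star)$, together with a fixed set, its \emph{cover}, contained in every $\HH$. Its \emph{size} is the maximum of $|\HH|$. Its \emph{leak} is the supremum, over fixed generic queries, of the probability that the answer lies outside the cover. Its \emph{value} is the infimum of the expected mistakes of $Q$-query learners. The next lemma splits the composition of \citet[Lemma~5.2]{wu} in two, so that only the cover has to be hidden.

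\begin{lemma}[Concatenation and dilution]\label{lem:ops}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Take two covered problems with lengths $r_i$, covers $F_i$, sizes $N_i$, leaks $\alpha_i$ and values $M_i$. There is a problem of length $r_1+r_2$ with cover $F_1\times F_2$, size at most $N_1|F_2|+N_2$, leak at most $\alpha_1+\alpha_2$, and value at least $M_1+M_2-r_1Q\alpha_2$.
\item Take a problem of length $r$ whose cover $F$ satisfies the hypotheses of Lemma~\ref{lem:hide}. There is a problem of length $n$ with cover $C_n$ and no smaller value. Its size is larger by at most $m$, and its leak by at most $e^{-q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), draw the two pairs independently. Take the class $(\HH_1\times F_2)\cup(\{h_1^\star\}\times\HH_2)$ and the target $(h_1^\star,h_2^\star)$. If $\ERM_{\HH_2}(w_2)\in F_2$, the answer to $(w_1,w_2)$ is $(\ERM_{\HH_1}(w_1),\ERM_{F_2}(w_2))$. This bounds the leak.

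Run a given learner for $r_1$ rounds with the oracle of $\HH_1\times F_2$. This run is a learner for the first problem, and its queries are independent of $\HH_2$. It thus differs from the true run with probability at most $Q\alpha_2$. So the true run makes at least $M_1-r_1Q\alpha_2$ expected mistakes on the prefix. A learner for the second problem can sample the first pair itself and reproduce the true run, query for query. So the suffix contributes at least $M_2$.

For (b), take the class $C_n\cup E(\HH)$ and the target $E(h^\star)$, with $E$ independent of the pair. Given $E$, a generic query induces one fixed generic query to $\HH$. An answer outside $C_n$ requires that this query leak, or that $E(F)$ beat $C_n$. Lemma~\ref{lem:hide} bounds the second event. Finally, a learner for the original problem can sample $E$ and simulate any learner for the new one. It knows the labels off $S$, and it receives those on $S$ in the right order.
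\end{proof}

\subsection{The hard problems}

Put $q=\ln(QT^3)=\Theta(\log Q)$. Fix an integer $D\ge600q$, and let $m=2^D$ and $\xi=10\sqrt{q/\ln m}\le1/2$. We define problems $\mathcal D(j,i)$, all with covers of size $m$.

If $i=0$ or $j=0$, take the cube of dimension $D$ with a uniform target. It is its own cover, with leak zero and value $D/2$. Otherwise concatenate $\mathcal D(j-1,i-1)$ and $\mathcal D(j-1,i)$, in this order. Then dilute from the resulting length $r$ to length $\lceil2r/(1-\xi)^2\rceil$. The concatenated cover has size $m^2$, so \eqref{eq:hide} holds.

Induction gives the following facts, as long as the lengths stay below $T$.
\begin{itemize}
\item The problem contains $\Sigma=\sum_{l\le i}\binom jl$ base cubes.
\item Its size is at most $(2\Sigma-1)m^{i+1}$.
\item Its length is at most $16^jD$. For $i=j$, its length $n_j$ satisfies $4^jD\le n_j\le4^jDe^{O(j\xi)}$.
\end{itemize}
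A construction of length at most $T$ uses at most $T$ operations of each kind. Every leak in it is at most $Te^{-q}$, so the concatenations lose at most $T^3Qe^{-q}=1$ in total. Its value is therefore at least $D/2$ per base cube, minus one. Appending zeros brings its length to $T$ without lowering its value.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Take $D=\lceil600q\rceil$, $j=\lfloor(\log T)/8\rfloor$ and $i=\lfloor\log N/D\rfloor-2$. Then $i=\Theta(k)$ and $i\le k/400$. The length is at most $\sqrt T\,D\le T$, and the size is at most $2Tm^{i+1}\le m^{i+2}\le N$. Since $j/i\ge2/b$,
\[
 \MM\ge\frac D2\binom ji-1\ge\frac D2(2/b)^i-1.
\]
Here $D\ge(\log N)/k$. As $k\ge C_0$, the factor $1/k$ is absorbed by halving the exponent.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
We may assume that $b$ exceeds a large absolute constant. Otherwise the claim follows from $\MM\ge1/2$ by increasing $C_0$. Let $R=\lfloor\log T\rfloor$ and $D=\lfloor\log N/(4\log T)\rfloor$. Then $D\ge600q$ and $\xi=O(1/\sqrt b)$.

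Choose the largest $j$ with $Rn_j\le T$, so that $j\le(\log T)/2$. Concatenate $R$ copies of $\mathcal D(j,j)$, appending each new copy on the right. The size is at most $2T^2m^{j+R}\le N$. Maximality of $j$ gives $T\le RD\,4^{j+1}e^{O((j+1)\xi)}$. Hence
\[
 \MM\ge RD\,2^{j-1}-1\ge\tfrac18\sqrt{TRD}\;e^{-O(\xi\log T)}.
\]
Since $RD=\Theta(\log N)$, this is the claimed bound.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Oracle complexity of realizable learning.}
\citet{ahr} studied tradeoffs between mistakes and oracle calls in the transductive model. They recover the class by exploring consistent prefixes, prove lower bounds for linear query budgets, and give faster algorithms for special classes. \citet{li} studies thresholds on an unknown order with a consistency-type oracle. The closest work is \citet{wu}, from which we take the model, the random embedding, the comparison sets and the simulation argument. His hiding bound loses a constant factor in the entropy. Such a loss would compound over the levels of Section~\ref{sec:recursion}, which is why we need Lemma~\ref{lem:hide}. Relating halfspaces to $\sum_tI(z_t)$, as in Lemma~\ref{lem:half}, goes back to \citet{dfm}.

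\paragraph{Online algorithms from optimization.}
Perturbing the objective is due to \citet{kv} in this setting. The base experts of Section~\ref{sec:playout} are Gaussian versions of random playout \citep{cs,rss}. Queries that combine Gaussian noise with a growing attraction resemble stochastic localization \citep{eldan}. For unstructured experts, \citet{hk} showed that about $\sqrt N$ time is necessary and sufficient with an optimization oracle. Theorem~\ref{thm:main}(a) applies far below that budget, using the geometry of the known instances. Oracle-efficient small-loss bounds under structural assumptions appear in \citet{whma} and \citet{bs}. Our learners assume only a bound on the class size.

\section{Discussion and open problems}

The ratio $b=\log N/(\log Q\log T)$ measures the entropy available per scale, in units of $\log Q$. For small $b$, most scales have too few hypotheses to conceal anything. For large $b$, concealment is possible at every scale, but each scale wastes about a $1/\sqrt b$ fraction of the width. The waste over $\log T$ scales becomes bounded near $b=\log^2T$. This explains the powers $2$ and $4$ in Corollary~\ref{cor:poly}.

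\paragraph{Open questions.}
The exponents in Theorem~\ref{thm:main}(b) differ by a factor of order $\log^{3/2}(2b)$. It arises because each level of our learner spans about $\log(1/\delta)$ scales. Removing it would put the second threshold exactly at $\log^4T$. We also do not determine the exact exponent of $T$ for constant $b$, and our absolute constants are very large. Finally, Section~\ref{sec:playout} uses the order of the instances, while Section~\ref{sec:scales} does not. We do not know where the second threshold lies when only the set of instances is given, as in \citet{kk}.

\end{document}
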